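\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[A critical aspect ratio for large deviations]{On a critical aspect ratio for large deviations of sample covariance matrices with Markov dependent columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60B20, 60F10, 60J10}
\keywords{sample covariance matrix, largest eigenvalue, large deviations, dependent entries, Markov chains}

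\begin{document}

\begin{abstract}
Consider an $m\times n$ matrix, $m/n\to y\in(0,\infty)$, whose columns are independent copies of a centered function of a stationary, irreducible, aperiodic finite Markov chain. We show that the largest eigenvalue of its sample covariance matrix obeys the large deviation principle of the Gaussian model with the same covariances if and only if $y\le y_c$, where $y_c$ depends only on the column process. The critical ratio is either $0$ or at least $1$, according to whether the optimal Hoeffding constant of the process exceeds or equals the maximum of its spectral density. Its possible nonzero values are dense in $[1,\infty]$.
\end{abstract}

\maketitle

\section{Introduction}

Much of random matrix theory rests on the fact that a large matrix may be replaced by a Gaussian one with the same covariances. This usually works for the typical behavior of the spectrum, and only sometimes for exponentially unlikely events. In this paper we determine when it works for the largest eigenvalue of a sample covariance matrix built from Markov chains.

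Let $\X_n$ be an $m(n)\times n$ matrix whose columns are independent copies of a centered stationary sequence. We study the largest eigenvalue $\lambda_n$ of
\begin{equation*}
\W_n=\frac1n\X_n\X_n^T
\end{equation*}
as $n\to\infty$ and $m/n\to y\in(0,\infty)$. In statistics, $\lambda_n$ is used to test for a signal in noisy data, and its large deviations give the exponential rate of the false alarm probability.

The limiting spectral distribution for independent entries was found by Mar\v{c}enko and Pastur \cite{MP67}. Friesen and L\"owe \cite{FL12} treated columns coming from Markov chains and observed that the limit is that of the Gaussian model. General results of this kind are in \cite{BZ08,MP16}. Under suitable concentration assumptions on the columns, the agreement with the Gaussian model has recently been extended to local laws \cite{FMPW26,MM26} and to Tracy--Widom fluctuations at a regular edge \cite{CL26}.

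For Gaussian matrices, the large deviations of $\lambda_n$ were computed by Majumdar and Vergassola \cite{MV09} and, for a general covariance, by Maillard \cite{Mai21}, whose formula was proved by Husson and McKenna \cite{HM23}. Guionnet and Husson \cite{GH20} showed that the Gaussian rate function persists for independent \emph{sharp sub-Gaussian} entries, that is, entries whose Laplace transform is bounded by the Gaussian one with the same variance. In \cite{HM23}, such entries may also be multiplied by a diagonal matrix. For Wigner matrices, Augeri, Guionnet and Husson \cite{AGH21} found non-Gaussian rates outside this class. Cook, Ducatez and Guionnet \cite{CDG23} then proved, under mild assumptions, that the rate never exceeds the Gaussian one and coincides with it exactly in the sharp sub-Gaussian case.

These non-Gaussian large deviation results require independent entries. We ask for which chains in the model of \cite{FL12} the rate function is Gaussian, and find that the answer can depend on the shape of the matrix. There is a critical ratio $y_c$ such that the rate function is Gaussian precisely for $y\le y_c$. For uncorrelated entries $y_c$ is $0$ or $\infty$. For functions of finite Markov chains it can be arbitrarily close to any number in $[1,\infty)$, but it never lies in $(0,1)$. Thus, if the Gaussian rate function is correct for a single aspect ratio, it is correct whenever the dimension does not exceed the sample size. For reversible chains this property is equivalent to one inequality in two real variables. It holds for certain biased, negatively correlated bits, although it fails for all biased independent bits.

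Our main tool is the spherical integral, used as in \cite{GH20}. The idea of separating large from small coordinates in this integral is taken from \cite{AGH21,CDG23}, and that of locating a tilted measure by the intermediate value theorem from \cite{CDG23}. To deal with the dependence, we compare columns of different lengths, and we use a pivotal column in place of a concentration inequality for $\lambda_n$.

Section \ref{model} introduces the assumptions and states the results. In Section \ref{examples} we work out examples, and Section \ref{proof} gives the proof of the main theorem.

\section{The Model and the Main Results}\label{model}

Let $\{a(i),i\in\Z\}$ be a real, centered, stationary sequence with covariances $t(j)=\E[a(0)a(j)]$, where $t(0)>0$. The columns $\ba_1,\ldots,\ba_n$ of $\X_n$ are independent copies of $(a(1),\ldots,a(m))^T$, and $\T_m=(t(i-j))_{1\le i,j\le m}$. We drop the indices of $\X_n$ and $\T_m$ when the size is clear, and write $|\cdot|$ for the Euclidean norm. For finitely supported $h:\Z\to\R$ put
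\begin{equation*}
\Lambda(h)=\log\E\exp\Big(\sum_i h_i\,a(i)\Big),\qquad \hat h(\theta)=\sum_j h_je^{2\pi \mathrm{i}j\theta}.
\end{equation*}
We assume the following.

\begin{enumerate}
\item[(B1)] The sequence is $\psi$-mixing: there are numbers $\psi(L)\to0$ such that
\[
|\P(A\cap B)-\P(A)\P(B)|\le\psi(L)\P(A)\P(B)
\]
for all large $L$ and all $A\in\sigma(a(i),i\le0)$, $B\in\sigma(a(i),i>L)$.
\item[(B2)] The \emph{optimal Hoeffding constant} $\kappa:=\sup_{h\neq0}2\Lambda(h)/|h|^2$ is finite.
\item[(B3)] $\sum_j|j\,t(j)|<\infty$.
\end{enumerate}

We call the sequence a \emph{finite Markov model} if $a(i)=\phi(Z_i)$, where $(Z_i)$ is a stationary, irreducible, aperiodic Markov chain on a finite set and $\phi\ne0$ is centered. Such sequences satisfy (B1)--(B3), see Section \ref{markov}.

By (B3), the spectral density $f(\theta)=\sum_jt(j)e^{2\pi\mathrm{i}j\theta}$ is Lipschitz continuous. Integrals of functions of $\theta$ are over $\R/\Z$. Expanding $\Lambda$ at the origin gives
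\begin{equation*}
M:=\max f=\sup_m\|\T_m\|\le\kappa .
\end{equation*}
The function
\begin{equation*}
\Phi(g)=\frac1g+y\int\frac{f}{1-gf},\qquad 0<g<\frac1M,
\end{equation*}
is strictly convex. It tends to infinity at both ends of the interval, because $f$ is Lipschitz. Let $x_+=\min\Phi$, and for $x\ge x_+$ let $g_-(x)\le g_+(x)$ be the solutions of $\Phi(g)=x$. Put $I(x)=\infty$ for $x<x_+$ and
\begin{equation*}
I(x)=\frac12\int_{g_-(x)}^{g_+(x)}(x-\Phi(g))\,dg=\frac12\int_{x_+}^x(g_+(v)-g_-(v))\,dv,\qquad x\ge x_+.
\end{equation*}
For Gaussian columns with covariance $\T_m$, the largest eigenvalue satisfies a large deviation principle with speed $n$ and rate function $I$ (\cite{HM23}, Theorem 2.13). Note that $I(x)/x\to1/(2M)$ as $x\to\infty$.

To define the critical ratio, take independent columns $\ba_j$ of length $\ell$ and an independent $N(0,\T_\ell)$ vector $\zeta$. For $s\ge0$ and a real vector $\tau$ of any finite length, let
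\begin{equation}\label{pl}
\begin{split}
p_\ell(s,\tau)&=\frac1\ell\log\E\exp\Big(\frac12\Big|\sqrt s\,\zeta+\sum_j\tau_j\ba_j\Big|^2\Big)\\
&=\frac1\ell\log\E\exp\Big(\frac s2\la u,\T_\ell u\ra+\sum_j\Lambda(\tau_ju)\Big).
\end{split}
\end{equation}
Here $u$ is standard Gaussian in $\R^\ell$, and the second line follows from $e^{|v|^2/2}=\E e^{\la u,v\ra}$. For Gaussian columns, Szeg\H{o}'s theorem would give the limit $p(s+|\tau|^2)$, where
\begin{equation*}
p(g)=-\frac12\int\log(1-gf),\qquad0\le g<\frac1M.
\end{equation*}
The excess over this value is measured by
\begin{equation*}
D(r,s)=\limsup_{\ell\to\infty}\sup_{|\tau|^2\le r}p_\ell(s,\tau)-p(r+s).
\end{equation*}
If $\kappa>M$, we set $y_c=0$. If $\kappa=M$, we define $y_c$ by
\begin{equation}\label{yc}
\frac1{y_c}=\sup_{r,s>0,\ r+s<1/M}\ \frac{2\max\{D(r,s),0\}}{\log(1+r/s)}.
\end{equation}
In either case $y_c$ depends only on the law of the sequence.

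\begin{theorem}\label{main}
Assume (B1)--(B3), and let $m/n\to y\in(0,\infty)$.
\begin{enumerate}
\item[(i)] For every $x>x_+$,
\[
\liminf_{n\to\infty}\frac1n\log\P(\lambda_n\ge x)\ge-\min\Big\{I(x),\frac x{2\kappa}\Big\}.
\]
\item[(ii)] If $y\le y_c$, then $\lambda_n$ satisfies the large deviation principle with speed $n$ and rate function $I$.
\item[(iii)] If $y>y_c$, this principle fails: for some $x>x_+$,
\[
\limsup_{n\to\infty}\frac1n\log\P(\lambda_n\ge x)>-I(x).
\]
\item[(iv)] If $\kappa=M$, then $y_c\ge1$. More generally, if $\Lambda(h)\le\frac12\int\bar f|\hat h|^2$ for all $h$, with a continuous even function $0\le\bar f\le M$, then $y_c\ge M/\int\bar f$.
\end{enumerate}
\end{theorem}

In particular, for $y\le1$ the Gaussian principle holds if and only if $\kappa=M$. The next result shows that the range $y\le1$ cannot be enlarged, and that $(0,1)$ is the only gap in the values of $y_c$.

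\begin{theorem}\label{dense}
The critical ratios of finite Markov models form a dense subset of $\{0\}\cup[1,\infty]$. Moreover, there is a $1$-dependent sequence which satisfies (B1)--(B3) and has $y_c=1$.
\end{theorem}

\begin{rem}
The following heuristic, which is not used in the proofs, explains the number $1$. A very large eigenvalue $x$ can be produced by inflating one frequency in all $n$ columns. This has rate $\frac x{2M}-\frac12\log x+O(1)$. It can also be produced by inflating all $m$ entries of one column, at a rate of at least $\frac x{2\kappa}-\frac y2\log x+O(1)$. If $\kappa=M$, the linear terms agree, and the logarithmic terms change their order at $y=1$.
\end{rem}

\begin{rem}
For $y>y_c$ we neither identify a rate function nor prove that one exists. However, (i) and \eqref{tight} below show, for every $y$, that the upper and the lower limit of $-\frac1n\log\P(\lambda_n\ge x)$ are both asymptotic to $x/(2\kappa)$ as $x\to\infty$.
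\end{rem}

\section{Examples}\label{examples}

\subsection{Uncorrelated Random Variables}
If $\Lambda(h)\le\frac12\la h,\T h\ra$ for all $h$, then $\kappa=M$ and $D\le0$ by \eqref{pl}, so that $y_c=\infty$. For an uncorrelated sequence, this hypothesis is the same as $\kappa=M$. Hence such a sequence has $y_c\in\{0,\infty\}$. For i.i.d.\ sub-Gaussian entries we recover the real Wishart result of \cite{GH20,HM23}, together with its converse.

\subsection{Markov Chains on a Finite State Space}\label{markov}
Consider a finite Markov model with transition matrix $P$ and stationary distribution $\pi$. Since $P^L(z,z')/\pi(z')\to1$ exponentially fast, (B1) and (B3) hold. The sum $\sum_ih_ia(i)$ is the sum of the martingale differences
\[
\sum_{j\ge0}h_{i+j}\big(P^j\phi(Z_i)-P^{j+1}\phi(Z_{i-1})\big),\qquad i\in\Z,
\]
which are bounded by $C\sum_{j\ge0}\delta^j|h_{i+j}|$ for some $\delta<1$. The inequalities of Azuma and Young give (B2).

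For reversible chains, $\kappa$ can be computed from sequences $h$ of period two. For $v\in\R$ let $E_v$ be multiplication by $e^{v\phi/2}$ on $L^2(\pi)$, and put
\[
N(h_1,h_2)=\log\|E_{h_1}PE_{h_2}\|.
\]
Bounds by products of such norms are standard in proofs of Hoeffding inequalities \cite{LP04,FJS21}. The reduction to periodic sequences is a simple case of the chessboard estimate \cite{FILS78}.

\begin{prop}\label{rev}
A reversible finite Markov model has
\[
\kappa=\sup_{(h_1,h_2)\ne0}\frac{4N(h_1,h_2)}{h_1^2+h_2^2},\qquad M=\max\{f(0),f(\tfrac12)\}.
\]
Thus $y_c\ge1$ if $N(h_1,h_2)\le\frac M4(h_1^2+h_2^2)$ on $\R^2$, and $y_c=0$ otherwise.
\end{prop}

\begin{proof}
Denote the supremum by $\kappa_*$. If $h$ is supported in $\{1,\ldots,m\}$, then
\[
e^{\Lambda(h)}=\Big\la1,\prod_{i=0}^m(E_{h_i}PE_{h_{i+1}})\,1\Big\ra_\pi\le\exp\sum_{i=0}^mN(h_i,h_{i+1})\le e^{\kappa_*|h|^2/2}.
\]
Conversely, let $h=(h_1,h_2,h_1,\ldots,h_2,h_1)$ have length $2k+1$, and put $A=E_{h_1}PE_{h_2}$ and $v=E_{h_1}1$. By reversibility, $e^{\Lambda(h)}=\la v,(AA^*)^kv\ra_\pi$. The vector $v$ is positive and $AA^*$ has nonnegative entries, so $\Lambda(h)/k\to2N(h_1,h_2)$. This gives $\kappa\ge\kappa_*$.

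By the spectral theorem, $f$ is a nonnegative combination of the functions $(1-\rho^2)/(1-2\rho\cos2\pi\theta+\rho^2)$ with $|\rho|<1$. These are convex in $\cos2\pi\theta$, which gives the formula for $M$.
\end{proof}

\subsection{Chains with Two States}
Let $Z_i\in\{-1,1\}$ and $a(i)=Z_i-\E Z_i$. Write $\alpha=P(1,-1)$ and $\beta=P(-1,1)$, with $\alpha,\beta\in(0,1)$. Neighboring entries have correlation $\rho=1-\alpha-\beta$.

\begin{prop}\label{two}
\begin{enumerate}
\item[(a)] If $\alpha=\beta$, then $y_c=\infty$.
\item[(b)] If $\alpha\ne\beta$ and $\rho\ge0$, then $y_c=0$.
\item[(c)] We have $y_c\ge1$ for all $(\alpha,\beta)$ in an open set containing the segment $\{\frac12<\alpha=\beta<1\}$.
\end{enumerate}
\end{prop}

Part (a) does not follow from the bound $\Lambda(h)\le\frac12\la h,\T h\ra$. That bound is false for $\rho>\frac13$, since $a(1)-a(0)$ then has kurtosis $2/(1-\rho)>3$.

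\begin{proof}
(a) Multiplying $a(i)$ by $(-1)^i$ changes the sign of $\rho$ and preserves $\kappa$, $M$ and $D$. So let $\rho\ge0$. Odd moments vanish. The variables $a(i)a(i+1)$ are independent with mean $\rho$, whence
\[
\E[a(i_1)\cdots a(i_{2k})]=\prod_{l=1}^k\rho^{\,i_{2l}-i_{2l-1}},\qquad i_1\le\ldots\le i_{2k}.
\]
This is condition (A1) of \cite{FL12} with zero remainder. The product is one term of Isserlis' formula, so every mixed moment lies between $0$ and its Gaussian counterpart (a special case of Newman's inequality \cite{New75}). Expanding the exponential gives $\Lambda(h)\le\frac12\sum_{i,j}t(i-j)|h_i||h_j|$, and hence $\kappa=M$. In the first line of \eqref{pl} we may take all $\tau_j\ge0$, by symmetry. The integrand is then a power series with nonnegative coefficients, so its expectation is at most the Gaussian one. Therefore $D\le0$.

(b) Let $\mu=\E Z_0\neq0$ and $\gamma=\frac{1+\rho}{1-\rho}\ge1$, so that $M=\gamma(1-\mu^2)$. Put $K(v)=N(v,v)+\mu v$. The characteristic equation of $E_vPE_v$ reads
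\[
e^{K(v)}+\rho e^{-K(v)}=(1-\alpha)e^v+(1-\beta)e^{-v}.
\]
Differentiation yields $K'(0)=\mu$, $K''(0)=M$ and $K'''(0)=\mu(1-\mu^2)(1-3\gamma^2)\ne0$. Hence $N(v,v)>Mv^2/2$ for some small $v$, and $\kappa>M$.

(c) Let $\rho<0$, $c=\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\in(0,1)$ and $b=\log\frac{1-\alpha}{1-\beta}$. Define $G>0$ by
\[
\cosh G(v,w)=\frac{c\cosh v+\cosh w}{1-c}.
\]
An invertible $2\times2$ matrix has $\|A\|^2=|\det A|e^G$, where $G\ge0$ and $\cosh G=\tr(AA^*)/(2|\det A|)$. With $v=h_1+h_2$ and $w=h_1-h_2$ this gives
\[
2N(h_1,h_2)=G(b+v,w)-G(b,0)-v\,\partial_1G(b,0).
\]
Moreover, $M=f(\frac12)=4\alpha\beta/(1-\rho^2)=2\,\partial_2^2G(b,0)$. By Proposition \ref{rev} we have to show that
\[
\Delta:=\frac M4(v^2+w^2)-2N(h_1,h_2)\ge0.
\]
Regard $\Delta$ as a function of $v$ and $z=w^2\geq0$. Near $(v,z)=0$ it is analytic, jointly with the parameters, and for all parameters it vanishes at the origin together with its gradient.

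First let $b=0$, so that $M=c^{-1/2}$, and put $R=\sqrt{v^2+w^2}$. From $\cosh R-1\ge(\cosh v-1)+(\cosh w-1)$ we obtain
\[
\cosh G(0,R)-\cosh G(v,w)\ge\cosh v-1.
\]
Furthermore,
\[
\partial_2G(0,R)=\frac{\sinh(R/2)}{(\sinh^2(R/2)+c)^{1/2}}\le M\tanh(R/2).
\]
Consequently,
\[
\Delta\ge M\Big(\frac{R^2}4-2\log\cosh\frac R2\Big)+\big(G(0,R)-G(v,w)\big).
\]
The right side is positive away from the origin, and at least a positive multiple of $v^2+z^2$ near it. So the Hessian of $\Delta$ in $(v,z)$ is positive definite at the origin.

For all nearby parameters the Hessian stays positive definite in a fixed neighborhood of the origin, and $\Delta\ge0$ there. Since $G$ grows linearly, $\Delta>0$ outside a fixed compact set. On the remaining compact set, $\Delta>0$ by continuity.
\end{proof}

\subsection{Moving Averages}
These examples, together with Theorem \ref{main}(iv) and Proposition \ref{two}, prove Theorem \ref{dense}. Let $\xi_i,\eta_i,B_i$, $i\in\Z$, be independent. Each $\xi_i$ and $\eta_i$ is a sum of $\nu$ independent symmetric signs divided by $\sqrt\nu$, and $B_i$ is uniform on $\{0,1\}$. The sequence
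\[
a^0(i)=\tfrac12\big(B_i\xi_i-B_{i-1}\xi_{i-1}+\eta_i+\eta_{i-1}\big)
\]
has spectral density $f^0(\theta)=1-\frac12\sin^2\pi\theta$. Its logarithmic moment generating function is at most
\[
\frac18\sum_i\big((h_i-h_{i+1})^2+(h_i+h_{i+1})^2\big)=\frac12|h|^2.
\]
Let $\bar f$ be an even trigonometric polynomial with $0\le\bar f\le1=\bar f(0)$. By the Fej\'er--Riesz theorem, $\bar f=|\hat c|^2$ for a finitely supported real sequence $c$. The convolution $a=c*a^0$ is a finite Markov model, the chain being a moving window of the variables $(\xi_i,\eta_i,B_i)$. It has $f=\bar ff^0$, $M=1$ and $\Lambda(h)\le\frac12\int\bar f|\hat h|^2$. By Theorem \ref{main}(iv),
\begin{equation}\label{ex1}
1/y_c\le\int\bar f.
\end{equation}

For a bound in the other direction, let $h\in\R^\ell$ and restrict the expectation defining $\Lambda(h)$ to the event that all $B_i$ involved equal $1$. Since $\log\cosh v\ge v^2/2-v^4/12$,
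\[
\Lambda(h)\ge\frac12\la h,\bar\T_\ell h\ra-(\ell+C)\log2-\frac C\nu\|h\|_4^4,
\]
where $\bar\T_\ell$ is the Toeplitz matrix of $\bar f$ and $C$ depends only on $c$. Let $g=r+s<1$, and insert this bound into \eqref{pl}, with $\tau$ consisting of the single entry $\sqrt r$. Jensen's inequality for the Gaussian law with covariance $(1-r\bar\T_\ell-s\T_\ell)^{-1}$ and Szeg\H{o}'s theorem give
\begin{equation}\label{ex2}
2D(r,s)\ge\int\log\frac{1-g\bar ff^0}{1-r\bar f-s\bar ff^0}-2\log2-\frac{6C}{\nu(1-g)^2}.
\end{equation}
The integrand lies between $0$ and $\log(g/s)$.

Now fix $\vartheta\in(0,1]$ and $\eps>0$, and let $\chi$ be the indicator of $[-\vartheta/2,\vartheta/2]$. Choose $s$ with $2\log2<\eps\log(1/s)$. With $\chi$ in place of $\bar f$, the integral in \eqref{ex2} tends to $\vartheta\log(1/s)$ as $r\uparrow1-s$. Furthermore, $\chi$ is the almost everywhere limit of the admissible polynomials
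\[
\bar f_k(\theta)=\P\big(\mathrm{Bin}(k,\sin^2\pi\theta)\le k\sin^2(\pi\vartheta/2)\big).
\]
Choosing first $r$, then $k$, and then $\nu$, we obtain $\vartheta-2\eps\le1/y_c\le\vartheta+\eps$ from \eqref{yc}, \eqref{ex1} and \eqref{ex2}. This proves the density statement.

Finally, take $\bar f=1$ and let $\xi_i,\eta_i$ be standard Gaussian. The sequence is $1$-dependent, \eqref{ex1} holds, and \eqref{ex2} holds without its last term. Hence $y_c=1$. \qed

\section{Proof of Theorem \ref{main}}\label{proof}

We compare the typical size of the spherical integral
\[
\mathcal J_n(g,\X)=\int\exp\Big(\frac g2|\X e|^2\Big)\,de
\]
given $\lambda_n$ with its expectation. Here $de$ is the uniform probability measure on the unit sphere of $\R^n$. We write $\lambda(\X)=\|\X\|^2/n$. Constants $C$ may depend on the process, on $y$, and on the parameters $x,g,\bar g$ below, but on nothing else unless indicated.

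\subsection{The logarithmic moment generating function}
Put $\eps_L=-\log(1-\psi(L))$ for large $L$. By (B1) and induction, we have the following \emph{decoupling property}. Take $k$ intervals, any two of which are separated by at least $L$ sites. Then the joint law of the corresponding blocks of the sequence has a density between $e^{-k\eps_L}$ and $e^{k\eps_L}$ with respect to the product of their laws.

We also use an elementary fact, valid in every dimension. A convex function with values in $[0,B]$ on a ball of radius $R'$ is $B/(R'-R)$-Lipschitz on the concentric ball of radius $R<R'$. Since $0\le\Lambda(h)\le\kappa|h|^2/2$, the function $\Lambda$ is $2\kappa R$-Lipschitz on $\{|h|\le R\}$.

\begin{lemma}\label{taylor}
Let $\mathcal E(h)=\Lambda(h)-\frac12\la h,\T h\ra$. Then $|\mathcal E(h)|\le C\min\{|h|^2,|h|^3\}$, and for every $R$,
\[
\lim_{\delta\to0}\ \sup\{|\mathcal E(h)|:|h|\le R,\ \|h\|_\infty\le\delta\}=0.
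\]
\end{lemma}

\begin{proof}
The quadratic bound follows from (B2). If $|h|\le1$ and $Y=\sum h_ia(i)$, then (B2) gives $\E[|Y|^3e^{|Y|}]\le C|h|^3$, and Taylor's formula yields the cubic bound.

For the second claim fix $\eta>0$ and $L$, and let $\delta^2\le\eta$. Run through the support of $h$ from left to right. Close a block as soon as the sum of the $h_i^2$ in it reaches $\eta$, skip $L$ sites, and start the next block. This produces $k\le R^2/\eta+1$ blocks, each of squared norm at most $2\eta$. Setting $h$ to zero in the gaps changes $\mathcal E(h)$ by at most $CR\delta\sqrt{kL}$. Next we replace $\mathcal E$ by the sum of its values on the blocks, at a cost of at most $k\eps_L+R^2\sum_{|j|>L}|t(j)|$. This sum has modulus at most $CR^2\sqrt\eta$. Now let $\delta\to0$, $L\to\infty$ and $\eta\to0$, in this order.
\end{proof}

By \eqref{pl} and (B2), $p_\ell(s,\tau)$ is nondecreasing in $s$, and
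\begin{equation}\label{pbound}
0\le p_\ell(s,\tau)\le-\tfrac12\log\big(1-\kappa(s+|\tau|^2)\big)\qquad\text{if } s+|\tau|^2<1/\kappa.
\end{equation}
In particular, $\E\exp(\frac g2|\X e|^2)\le(1-\kappa g)^{-m/2}$ for unit vectors $e$ and $g<1/\kappa$. The sphere has an $\eps$-net of at most $(3/\eps)^n$ points, and the maximum of $|\X e|$ over the net is at least $(1-\eps)\|\X\|$. Therefore
\begin{equation}\label{tight}
\limsup_{n\to\infty}\frac1n\log\E\,e^{gn\lambda_n/2}<\infty,\qquad0\le g<1/\kappa.
\end{equation}

\subsection{The bulk of the spectrum}
Let $\mu_n$ be the empirical spectral distribution of the $n\times n$ matrix $\X^T\X/n$, and let $\mu$ be its limit in the Gaussian model. The support of $\mu$ has right endpoint $x_+$, and $\int(x-v)^{-1}\mu(dv)=g_-(x)$ for $x>x_+$; see \cite{SC95}, or Theorem 2.3 and Lemma 2.6 of \cite{HM23}. We write $d_L$ for the L\'evy distance.

\begin{lemma}\label{bulk}
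For every $\eps>0$, we have $\frac1n\log\P(d_L(\mu_n,\mu)>\eps)\to-\infty$.
\end{lemma}

\begin{proof}
We first show that
\[
\delta_m:=\sup_{\|A\|\le1}m^{-2}\,\E|\ba_1^TA\ba_1-\tr(A\T)|^2\to0,
\]
where $A$ may be complex. Fix $k$. Cover all but $O(\sqrt m)$ coordinates by $k$ blocks of length at most $m/k$, with gaps of length $\lfloor\sqrt m\rfloor$. Setting the uncovered coordinates to zero changes the quadratic form by $o(m)$ in $L^2$. If the blocks were independent, the terms within blocks would have total variance at most $Cm^2/k$, and the terms between blocks at most $2M^2m$. By decoupling, the true law is at most twice the product law for large $m$. Hence $\limsup\delta_m\le C/k$ for every $k$.

Theorem 1.1 of \cite{BZ08} states that the spectral distribution converges almost surely to the Gaussian limit if $\delta_m\to0$ and the matrices $\T_m$ are bounded and have a limiting spectral distribution. Thus $\mu_n\to\mu$.

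Fix $z$ with $\operatorname{Im}z>0$, and let $S=\tr(\W_n-z)^{-1}$. If $R_j$ is the resolvent with the $j$-th column removed, then
\[
S=\tr R_j-\frac{\ba_j^TR_j^2\ba_j/n}{1+\ba_j^TR_j\ba_j/n}.
\]
The fraction has modulus at most $1/\operatorname{Im}z$, and its denominator has modulus at least $\operatorname{Im}z/|z|$. So resampling $\ba_j$ changes $S$ by at most $2/\operatorname{Im}z$, and the change has second moment at most $C_z\delta_m$ given the other columns. The martingale differences of $S$ along the columns inherit both bounds. It follows that
\[
\E\exp\big(\operatorname{Re}(w(S-\E S))\big)\le(1+C_{w,z}\delta_m)^n=e^{o(n)}
\]
for every fixed complex $w$. By Chebyshev's inequality, $\frac1n\log\P(|S-\E S|>\eps n)\to-\infty$. This proves the lemma, because pointwise convergence of Stieltjes transforms induces the weak topology on probability measures.
\end{proof}

Choose $\eta_n\to0$ so slowly that the event $\mathcal G_n=\{d_L(\mu_n,\mu)\le\eta_n\}$ satisfies $\frac1n\log\P(\mathcal G_n^c)\to-\infty$. We need the following result of Guionnet and Ma\"{\i}da, stated for our measure $\mu$, whose $R$-transform is $\Phi(g)-1/g$.

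\begin{lemma}[\cite{GM05}, Theorem 6]\label{gm}
If $\X_n$ are deterministic with $\mu_n\to\mu$ and $\lambda(\X_n)\to x<\infty$, then $\frac1n\log\mathcal J_n(g,\X_n)\to J(g,x)$ for $g\ge0$. Here $J(0,x)=0$, and $2\partial_gJ(g,x)$ equals $\Phi(g)-1/g$ for $0<g\le g_-(x)$ and $x-1/g$ for $g\ge g_-(x)$.
\end{lemma}

The function $J$ is continuous, and nondecreasing in $x$. Since $2yp'(g)=\Phi(g)-1/g$,
\begin{equation}\label{dual}
\max_{0\le g<1/M}\big(J(g,x)-yp(g)\big)=I(x),
\end{equation}
and the maximum is attained at $g_+(x)$. Passing to subsequences in Lemma \ref{gm}, we see that for fixed $K$,
\begin{equation}\label{unif}
\tfrac1n\log\mathcal J_n(g,\X)=J\big(g,\max\{\lambda(\X),x_+\}\big)+o(1)
\end{equation}
uniformly on $\mathcal G_n\cap\{\lambda\le K\}$. The left side is $K/2$-Lipschitz in $g$, so the error is also uniform for bounded $g$. By interlacing, \eqref{unif} also holds for matrices obtained from this set by replacing one column by zero.

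\subsection{The lower bounds}
We prove (i), beginning with the bound $-I(x)$. Fix $x>x_+$. The quantity $A=\int\bar gf/(1-\bar gf)$ tends to infinity as $\bar g\uparrow1/M$. We fix $\bar g<1/M$ such that
\begin{equation}\label{Alarge}
yA/4>\sqrt{2xy(1+A)/M}.
\end{equation}
For $u\in\R^m$ and $0\le g\le\bar g$, put $w_g=\sqrt g\,(1-g\T)^{-1/2}u$. Let $U_n$ be the set of $u$ with
\begin{gather*}
|u|^2\le2m,\qquad\sup_{g\le\bar g}\|w_g\|_\infty\le n^{1/4},\\
\la w_{\bar g},\T w_{\bar g}\ra\ge mA/2,\qquad|w_{\bar g}|^2\le2m(1+A)/M.
\end{gather*}
The standard Gaussian measure of $U_n$ tends to one. For the three quadratic conditions, this follows from Szeg\H{o}'s theorem and Chebyshev's inequality. For the remaining one, the binomial series gives
\[
\E\sup_{g\le\bar g}\|w_g\|_\infty\le\sqrt{\bar g}\sum_{k\ge0}(\bar gM)^k\,\E\|(\T/M)^ku\|_\infty\le C\sqrt{\log m}.
\]
Let $S_n$ be the set of unit vectors $e\in\R^n$ with $\sum_je_j^4\le6/n$. It has measure at least $\frac12$, since $\int\sum_je_j^4\,de=3/(n+2)$.

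Uniformly in $u\in U_n$, $e\in S_n$ and $g\le\bar g$, we have
\begin{equation}\label{norm}
\sum_j\Lambda(e_jw_g)=\tfrac12\la w_g,\T w_g\ra+o(n).
\end{equation}
Indeed, by Lemma \ref{taylor}, each $j$ with $|e_j|\le R/\sqrt n$ contributes an error $o(1)$. For the other $j$ we have $\sum e_j^2\le6/R^2$, so they contribute at most $Cn/R^2$ in total, and $R$ is arbitrary.

Fix $(u,e)\in U_n\times S_n$, and let $\Q_g$ be the law with $\P$-density
\[
\exp\Big(\la w_g,\X e\ra-\sum_j\Lambda(e_jw_g)\Big).
\]
The columns are independent under $\Q_g$, and $\Q_0=\P$. By \eqref{norm} and \eqref{Alarge},
\[
\Q_{\bar g}(\lambda<x)\le\exp\Big(\sqrt{nx}\,|w_{\bar g}|-\tfrac12\la w_{\bar g},\T w_{\bar g}\ra+o(n)\Big)\to0.
\]
We need only consider those $n$ for which $\P(\lambda\ge x)<\frac12$. By continuity, there is then a $g=g(u,e)$ with $\Q_g(\lambda\ge x)=\frac12$.

Let $\X^{(j)}$ be $\X$ with its $j$-th column replaced by zero, so that $\lambda(\X^{(j)})\le\lambda(\X)$. Call $j$ \emph{pivotal} if $\lambda(\X^{(j)})<x\le\lambda(\X)$. The Efron--Stein inequality (\cite{BLM13}, Theorem 3.1) states that $\operatorname{Var}F\le\sum_j\E(F-F_j)^2$ for a function $F$ of independent variables, whenever $F_j$ does not depend on the $j$-th variable. Applied to the indicators of $\{\lambda(\X)\ge x\}$ and $\{\lambda(\X^{(j)})\ge x\}$, it gives
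\[
\tfrac14\le\sum_j\Q_g(j\text{ is pivotal}).
\]
Let $\mathcal B$ be the set of matrices in $\mathcal G_n\cap\{\lambda\le K\}$ which have a pivotal column. This set does not depend on $(u,e)$. The density of $\Q_g$ has second moment at most $e^{Cn}$. By the Cauchy--Schwarz inequality and \eqref{tight}, we can therefore fix $K$ such that $\Q_g(\mathcal B)\ge1/(8n)$ for large $n$.

For $\X\in\mathcal B$, let $\X'=\X^{(j)}$, where $j$ is the first pivotal index. Since $\|e\|_\infty\le(6/n)^{1/4}$, replacing $\X$ by $\X'$ changes $\la w_g,\X e\ra$ by $O(n^{3/4})$. Rounding $\sqrt g$ down to a multiple of $1/n$ changes $w_g$ by $O(n^{-1/2})$ in norm. With $\Gamma=\{g\in[0,\bar g]:n\sqrt g\in\Z\}$, we conclude from \eqref{norm} that
\[
e^{-o(n)}\le\sum_{g\in\Gamma}\E\Big[1_{\mathcal B}\exp\Big(\la w_g,\X'e\ra-\tfrac12\la w_g,\T w_g\ra\Big)\Big]
\]
uniformly on $U_n\times S_n$. Integrate over this set, and enlarge the domain of integration on the right to all $(u,e)$. The Gaussian integral over $u$ equals $\det(1-g\T)^{1/2}\exp(\frac g2|\X'e|^2)$. Hence
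\[
e^{-o(n)}\le\sum_{g\in\Gamma}\det(1-g\T)^{1/2}\,\E[1_{\mathcal B}\,\mathcal J_n(g,\X')]\le\P(\mathcal B)\,e^{nI(x)+o(n)}.
\]
The last step uses $\lambda(\X')<x$, Szeg\H{o}'s theorem, \eqref{unif} and \eqref{dual}. As $\mathcal B\subset\{\lambda\ge x\}$, the first bound follows.

For the bound $-x/(2\kappa)$, let $0<\kappa'<\kappa$. Choose a unit vector $h$ and $v>0$ with $\Lambda(vh)>\kappa'v^2/2$. Let $\Lambda^*$ be the Cram\'er rate function of $\sum h_ia(i)$. By Legendre duality there is a $b>0$ with
\[
\Lambda^*(b)<vb-\kappa'v^2/2\le b^2/(2\kappa').
\]
Fix an integer $k>x/b^2$, and let $n'=\lceil nx/(kb^2)\rceil\le n$. Place $k$ translates of $h$, with gaps of length $L$, in each of the first $n'$ columns. The sum of the resulting $kn'$ linear forms is $\la h',\X h''\ra$ for vectors with $|h'|^2=k$ and $|h''|^2=n'$. If this sum is at least $kn'b$, then $\lambda_n\ge x$. By decoupling and Cram\'er's theorem (\cite{DZ98}, Corollary 2.2.19), this event has probability at least $\exp(-kn'(\Lambda^*(b)+\eps_L+o(1)))$. Letting $L\to\infty$ and $\kappa'\uparrow\kappa$ completes the proof of (i).

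\subsection{Reduction to shorter columns}
By \eqref{pl},
\begin{equation*}
F_n(g):=\frac1n\log\E\,\mathcal J_n(g,\X)=\frac1n\log\int\exp\big(m\,p_m(0,\sqrt g\,e)\big)\,de.
\end{equation*}
The next lemma allows us to shorten the columns by a large constant factor. After that, all columns with a small weight $e_j$ may be treated as Gaussian.

\begin{lemma}\label{short}
Fix $\bar g<1/\kappa$.
\begin{enumerate}
\item[(a)] If $|\tau|^2,|\tau'|^2\le\bar g$, then $|p_\ell(0,\tau)-p_\ell(0,\tau')|\le C|\tau-\tau'|$.
\item[(b)] If $\tau=(\tau',\tau'')$ and $s+|\tau|^2\le\bar g$, then
\[
|p_\ell(s,\tau)-p_\ell(s+|\tau''|^2,\tau')|\le C\sqrt\ell\,\|\tau''\|_3^3+1/\ell.
\]
\item[(c)] Let $k\ge2$ be an integer. Along any sequence with $n\to\infty$ and $m/\ell\to k$,
\[
\sup_{\tau\in\R^n,\ |\tau|^2\le\bar g}|p_m(0,\tau)-p_\ell(0,\tau)|\le C/k+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $p_\ell(0,\cdot)$ is convex, and by \eqref{pbound} it is uniformly bounded on a larger ball.

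(b) Use the second line of \eqref{pl}. Both integrands lie between $1$ and $\exp(\kappa\bar g|u|^2/2)$. Hence there is an $R=R(\bar g)$ such that $\{|u|>R\sqrt\ell\}$ contributes at most half of either expectation. On the complement, the exponents differ by at most $CR^3\ell^{3/2}\|\tau''\|_3^3$, by Lemma \ref{taylor}.

(c) Extend the columns to independent copies of the whole sequence, and put $Y=\sum_j\tau_j\ba_j$ and $L=\lfloor\sqrt m\rfloor$. Consider the periodic pattern in which blocks of length $\ell$ alternate with gaps of length $L$. Decoupling a bounded number of blocks in all $n$ columns costs a factor $e^{O(n\eps_L)}=e^{o(n)}$. For large $n$, the set $\{1,\ldots,m\}$ has room for $k-1$ blocks of the pattern. By the first line of \eqref{pl},
\[
m\,p_m(0,\tau)\ge(k-1)\ell\,p_\ell(0,\tau)-o(n).
\]
Conversely, for each realization of $Y$, one of the $\ell+L$ translates of the pattern has at most the fraction $L/(\ell+L)$ of $\sum_{i=1}^mY_i^2$ in its gaps. Each translate has at most $k+2$ blocks which meet $\{1,\ldots,m\}$. Summing over the translates gives
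\[
m\,p_m(0,\tau)\le\log(\ell+L)+(k+2)\ell\,p_\ell\big(0,\sqrt{1+L/\ell}\,\tau\big)+o(n).
\]
The claim follows from \eqref{pbound} and from (a), applied with a slightly larger $\bar g$.
\end{proof}

\subsection{The expected spherical integral}
We can now relate $F_n$ to the function $D$. For $2\le d\le n-2$, a uniform unit vector of $\R^n$ can be written as
\begin{equation}\label{split}
e=\big(\sqrt{1-\sigma}\,e',\sqrt\sigma\,e''\big).
\end{equation}
Here $e',e'',\sigma$ are independent, $e'$ and $e''$ are uniform unit vectors of $\R^d$ and $\R^{n-d}$, and $\sigma$ has the $\mathrm{Beta}(\frac{n-d}2,\frac d2)$ distribution.

\begin{lemma}\label{ann}
Suppose that $\kappa=M$, and let $0<g<1/M$.
\begin{enumerate}
\item[(a)] If $y\le y_c$, then $\limsup_nF_n(g)\le yp(g)$.
\item[(b)] For all $r,s>0$ with $r+s=g$,
\[
\limsup_{n\to\infty}F_n(g)\ge yp(g)+yD(r,s)-\tfrac12\log(1+r/s).
\]
\end{enumerate}
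\end{lemma}

\begin{proof}
In both parts, $k$ is a large fixed integer and $d=\lceil n/\sqrt k\rceil$.

(a) Let $\ell=\lfloor m/k\rfloor$, and fix an integer $q$ with $g':=g(1+1/q)<1/M$. For a unit vector $e$, let $H$ index its $d$ coordinates of largest modulus, and let $\sigma_H=\sum_{j\notin H}e_j^2$. Outside $H$ we have $e_j^2\le1/d$. Since $\sqrt{\ell/d}\le Ck^{-1/4}$, parts (c) and (b) of Lemma \ref{short} give
\[
p_m(0,\sqrt g\,e)\le p_\ell(g\sigma_H,\sqrt g\,e_H)+Ck^{-1/4}+o(1).
\]
For $i=1,\ldots,q$, put $s_i=gi/q$ and $r_i=g'-s_i$. If $(i-1)/q\le\sigma_H\le i/q$, then $g\sigma_H\le s_i$ and $g|e_H|^2\le r_i$. Hence
\[
p_\ell(g\sigma_H,\sqrt g\,e_H)\le p(g')+D(r_i,s_i)+o(1).
\]
By \eqref{split} and a union bound over $H$, the set of these $e$ has measure at most
\[
\binom nd\,B\Big(\frac{n-d}2,\frac d2\Big)^{-1}\Big(\frac iq\Big)^{(n-d)/2}\le\Big(\frac iq\Big)^{n/2}e^{n(\gamma_k+o(1))}.
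\]
Here $B$ is the Beta function, and $\gamma_k\to0$ as $k\to\infty$ for fixed $q$, by Stirling's formula. Letting $n\to\infty$ and then $k\to\infty$, we get
\[
\limsup_{n\to\infty}F_n(g)\le yp(g')+\max_{1\le i\le q}\Big(yD(r_i,s_i)+\frac12\log\frac iq\Big).
\]
As $y\le y_c$, we have $yD(r_i,s_i)\le\frac12\log\frac{q+1}i$. So the maximum is at most $\frac12\log(1+1/q)$, and we let $q\to\infty$.

(b) Choose a sequence $\ell\to\infty$ and vectors $\tau=\tau(\ell)$ with $|\tau|^2\le r$ and $p_\ell(s,\tau)\to p(g)+D(r,s)$. Take $n=\lfloor k\ell/y\rfloor$, so that $m/\ell\to k$. After reordering and padding with zeros, write $\tau=(\tau',\tau'')$, where $\tau'\in\R^d$ consists of the entries of largest modulus. Put $s'=g-|\tau'|^2\ge s+|\tau''|^2$. By Lemma \ref{short}(b) and monotonicity in $s$,
\begin{equation}\label{trunc}
p_\ell(s',\tau')\ge p_\ell(s,\tau)-Ck^{-1/4}-o(1).
\end{equation}
Write $\tau'=|\tau'|v$ with a unit vector $v\in\R^d$, and let $0<\eps<s/g$. In \eqref{split}, consider the event
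\[
\frac{s'}g-\eps\le\sigma\le\frac{s'}g-\frac\eps2,\qquad|e'-v|\le\eps,\qquad e''\in S_{n-d}.
\]
The density of $\sigma$ is at least $\sigma^{n/2}(1-\sigma)^{d/2}$. The event therefore has probability at least
\[
\frac\eps4\Big(\frac sg-\eps\Big)^{n/2}\Big(\frac\eps2\Big)^{d/2}\Big(\frac\eps3\Big)^d.
\]
On this event, $\sqrt g\,e$ is within distance $C\sqrt\eps$ of $(\tau',\sqrt{s'}\,e'')$, and $\|e''\|_3^3\le\sqrt{6/(n-d)}$. Parts (c), (a) and (b) of Lemma \ref{short}, in this order, yield
\[
p_m(0,\sqrt g\,e)\ge p_\ell(s',\tau')-C\sqrt\eps-Ck^{-1/2}-o(1).
\]
Together with \eqref{trunc}, this gives
\[
\limsup_{n\to\infty}F_n(g)\ge yp(g)+yD(r,s)+\frac12\log\Big(\frac sg-\eps\Big)-C\sqrt\eps-C_\eps k^{-1/4}.
\]
Let $k\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{The critical ratio}
It remains to deduce (ii)--(iv).

\emph{Proof of (ii).} Let $y\le y_c$, which forces $\kappa=M$. For $x>x_+$ take $g=g_+(x)$. Markov's inequality, \eqref{unif}, Lemma \ref{ann}(a) and \eqref{dual} give
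\[
\P(\mathcal G_n\cap\{x\le\lambda_n\le K\})\le\exp\big(n(F_n(g)-J(g,x)+o(1))\big)\le e^{-nI(x)+o(n)}.
\]
For large $K$, the events $\{\lambda_n>K\}$ and $\mathcal G_n^c$ are negligible on this scale. Together with (i), this shows that $\frac1n\log\P(\lambda_n\ge x)\to-I(x)$. For $x<x_+$, Lemma \ref{bulk} gives $\frac1n\log\P(\lambda_n\le x)\to-\infty$. On $[x_+,\infty)$ the function $I$ is continuous and increases strictly from $0$ to $\infty$. These tail estimates therefore imply the large deviation principle.

\emph{Proof of (iii).} If $\kappa>M$, then $x/(2\kappa)<I(x)$ for large $x$, and (i) applies. So let $\kappa=M$ and $y>y_c$. By \eqref{yc} and Lemma \ref{ann}(b), there is a $g<1/M$ with
\begin{equation}\label{excess}
\limsup_{n\to\infty}F_n(g)>yp(g).
\end{equation}
Suppose that $\limsup_n\frac1n\log\P(\lambda_n\ge x)\le-I(x)$ for all $x>x_+$. We have $\mathcal J_n(g,\X)\le e^{gn\lambda_n/2}$. By \eqref{tight}, applied with an exponent in $(g,1/\kappa)$, the contribution of $\{\lambda_n>K\}$ to $\E\,\mathcal J_n(g,\X)$ tends to zero if $K$ is large. So does that of $\mathcal G_n^c\cap\{\lambda_n\le K\}$. Split $[0,K]$ into short intervals, and use \eqref{unif} and the continuity of $J$ and $I$. This gives
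\[
\limsup_{n\to\infty}F_n(g)\le\sup_{x\ge x_+}\big(J(g,x)-I(x)\big)\le yp(g),
\]
where the last step is \eqref{dual}. This contradicts \eqref{excess}.

\emph{Proof of (iv).} The first claim is the case $\bar f=M$ of the second. The hypothesis of the second implies $\kappa=M$. Let $g=r+s<1/M$. By \eqref{pl} and Szeg\H{o}'s theorem,
\[
2D(r,s)\le\int\log\frac{1-gf}{1-r\bar f-sf}.
\]
Since
\[
(1-r\bar f-sf)-(1-gf)(1-r\bar f)=rf(1-g\bar f)\ge0,
\]
the integrand is at most $-\log(1-r\bar f)$. By convexity, and because $1-rM\ge1-r/g=s/g$,
\[
-\log(1-r\bar f)\le-\frac{\bar f}M\log(1-rM)\le\frac{\bar f}M\log\Big(1+\frac rs\Big).
\]
Inserting this into \eqref{yc} gives $1/y_c\le M^{-1}\int\bar f$, and Theorem \ref{main} is proved. \qed

\end{document}
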